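# The Vapnik-Chervonenkis Dimension of Straight Line Programs: Sharp Bounds in Length and Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study straight line programs in $n$ variables that use at most $L$ multiplications, divisions and sign tests, and any number of additions and subtractions. Their Vapnik-Chervonenkis (VC) dimension is $\Theta(L^2(n+L))$. As $L\to\infty$, it lies between $1-o(1)$ and $1.35+o(1)$ times $nL^2+L^3/3$. It is asymptotically equal to this quantity when the number of sign tests is $o(n+L)$, which is automatic if $L=o(n)$. For programs with few sign tests we also find the leading term under a depth limit $D$. When $\log L\ll D\ll L$, allowing division multiplies the VC dimension by $(1+o(1))\log_2(L/D)$.

**Key words:** Straight line program, non-scalar complexity, Vapnik-Chervonenkis dimension, Genetic Programming

## 1 Introduction

A straight line program (slp) is a list of assignments in which every computed value remains available to later instructions. Slp's were proposed as a representation for Genetic Programming in [2]. To select models by structural risk minimization, Montaña, Borges, Alonso and Crespo [1] bounded the VC dimension of slp's with $n$ variables and $L$ non-scalar operations by
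$$2(n+1)(n+L)L(2L+\log_2L+9).\tag{1}$$

The method of Goldberg and Jerrum [3] gives the better order $O(L^2(n+L))$. Without division, this also follows from the bound $O(WU)$ of Bartlett, Harvey, Liaw and Mehrabian [4] for networks with $W$ parameters and $U$ non-linear units. These general bounds are tight in their own parameters, but the constructions showing this shatter only on the order of $L(n+L)$ points with $L$ non-scalar operations. A similar gap appears in the work of Castro, Giusti, Heintz, Matera and Pardo [5], whose VC estimates for division-free circuits are $L^2/4-1$ from below and essentially $8(L+n+1)^{3+\varepsilon}$ from above. Later work on slp's extends the upper bounds to Pfaffian operators ([6], [7]).

We prove the missing lower bound and identify the leading term $nL^2+L^3/3$. This term has a simple meaning. The $i$-th multiplication has $2(n+i)$ coefficients, and each can carry about $L-i$ bits, one for every later instruction. To reach this total, almost every instruction must both store its own data and decode the data of earlier instructions.

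Section 2 fixes the model, and Section 3 proves the main theorem. Section 4 treats programs whose depth is limited as well as their length.

## 2 Straight Line Programs: Definitions and Elementary Properties

Throughout, $\log=\log_2$, implied constants are absolute, and $f^{\circ d}$ is the $d$-th iterate of $f$.

**Definition 1.** *An slp over $t_1,\dots,t_n$ is a finite sequence of instructions, each applying one of $+,-,*,/,\operatorname{sign}$ to variables or earlier results. Here $\operatorname{sign}(x)$ is $1$ for $x\ge0$ and $0$ otherwise. The operations $*,/,\operatorname{sign}$ are non-scalar. The depth is the largest number of non-scalar instructions on a chain of dependencies. The last instruction is a sign. A point is accepted if no division by zero occurs and the last result is $1$.*

Let $\mathcal C_{n,L}$ be the class of subsets of $\mathbb R^n$ accepted by slp's with at most $L$ non-scalar instructions. This is the class bounded by (1). Let $\mathcal C_{n,L,s}$ be the subclass with at most $s$ sign instructions, so that $\mathcal C_{n,L,L}=\mathcal C_{n,L}$.

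As in [1], we collect additions and subtractions to write the non-scalar instructions as
$$u_i=a_ia_i',\qquad u_i=a_i/a_i'\qquad\text{or}\qquad u_i=\operatorname{sign}(a_i),\tag{2}$$
where $a_i,a_i'$ are linear forms in $1,t_1,\dots,t_n,u_1,\dots,u_{i-1}$. A *real program* is a sequence (2) with arbitrary real coefficients. Our upper bounds hold for all real programs. The following lemma transfers our lower bounds to slp's, which have no constants.

**Lemma 1.** *Consider a real program whose only sign is its last instruction. Suppose that no divisor, and not the argument of that sign, vanishes at any point of a finite set $X$. Then some slp classifies $X$ in the same way, with the same multiplications and divisions in number, one more sign, and depth larger by at most one.*

*Proof.* By continuity we may make all coefficients rational. Compute $1=\operatorname{sign}(t_1-t_1)$. Suppose positive rational multiples of $u_1,\dots,u_{i-1}$ have been computed. Suitable positive integer multiples of $a_i,a_i'$ are then integer combinations of available results, so they need only $+$ and $-$. One non-scalar instruction gives a positive rational multiple of $u_i$. Positive factors do not affect the final sign. ∎

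The next lemma is used for both upper and lower bounds. Put $g(v)=v^2-2$.

**Lemma 2.** *Given $v\in(-2,2)$ and $\sigma_0,\dots,\sigma_{h-1}\in\{\pm1\}$, there is $z\in(-2,2)$ with $g^{\circ h}(z)=v$ and $\sigma_d\,g^{\circ d}(z)>0$ for $0\le d<h$.*

*Proof.* Set $v_h=v$, $v_d=\sigma_d\sqrt{2+v_{d+1}}$ and $z=v_0$. ∎

We will also need one variable to carry six independent pieces of information.

**Lemma 3.** *Let $S_1,\dots,S_6\subset\mathbb R$ have at most $P\ge2$ elements each. There is a polynomial map $\pi:\mathbb R\to\mathbb R^6$ whose image contains $S_1\times\dots\times S_6$ and which a real program computes with $O(\sqrt P)$ multiplications in depth $O(\log P)$.*

*Proof.* Choose primes $\ell_i\in(2^iP,2^{i+1}P)$ and put $\ell=\ell_1\cdots\ell_6$. The Chebyshev polynomial $T_a$ costs $O(\log a)$ multiplications, by $T_{2a}=2T_a^2-1$ and $T_{2a+1}=2T_aT_{a+1}-x$. Moreover,
$$T_{\ell/\ell_i}(\cos(2\pi k/\ell))=\cos(2\pi k/\ell_i).$$
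By the Chinese remainder theorem, the residues of $k$ modulo the $\ell_i$ can be chosen independently. The $P$ numbers $\cos(2\pi r/\ell_i)$, $0\le r<P$, are distinct, so a polynomial $G_i$ of degree less than $P$ maps them onto a set containing $S_i$. Take $\pi_i=G_i\circ T_{\ell/\ell_i}$.

Following Paterson and Stockmeyer [8], write $G_i(x)=\sum_{h<r}x^{hr}G_{i,h}(x)$ with $r=\lceil\sqrt P\rceil$ and $\deg G_{i,h}<r$. The required powers and the $r$ products take $O(r)$ multiplications in depth $O(\log P)$. ∎

## 3 Vapnik-Chervonenkis Dimension of slp's of Bounded Length

Several earlier ideas enter our proofs. Counting the sign vectors of the polynomials on all computation paths is the method of [3]. Conditioning on earlier outcomes comes from Bartlett, Maiorov and Meir [9], and the greater influence of early parameters was observed in [4]. Bounds that use more than the total degree appear in [10] and [11]; Lemma 4 is an elementary bound of this kind.

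For lower bounds, storing labels in the digits of a parameter is standard ([3], [4], [9]), and Koiran and Sontag [12] use quadratic iteration to shatter sets. Recovering a first-order term by rescaling is familiar from approximate algorithms [13]. What we add is a construction in which the same multiplications serve for addressing, storage and decoding, together with a count that matches it.

### 3.1 Statement of the Bounds

**Definition 2.** *A class $\mathcal C$ shatters a finite set $X$ if every subset of $X$ equals $C\cap X$ for some $C\in\mathcal C$. The supremum of the sizes of shattered sets is $\operatorname{VC}(\mathcal C)$.*

We use Warren's theorem [14] in the form given in [3].

**Theorem 1.** *If $N\ge k$, then $N$ real polynomials of degree at most $d\ge 1$ in $k$ variables realize at most $(8edN/k)^k$ sign vectors in $\{-1,0,1\}^N$.*

Our main result is stated in terms of
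$$\Phi(x)=nx^2+x^3/3 .$$

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n,L\ge1$ and $s\ge2$,*
$$\operatorname{VC}(\mathcal C_{n,L,s})\le\Phi(L)+\min\{sL^2,\ 0.35\,\Phi(L)\}+L(n+L)(12\log L+50),\tag{3}$$
$$\operatorname{VC}(\mathcal C_{n,L,s})\ge\Phi(L)-CL^{3/2}(n+L).\tag{4}$$
*The lower bound holds already for division-free slp's with two sign instructions.*

For $n\ge2$, the right side of (3) is smaller than (1) for every $L$.

**Corollary 1.** *For all $n,L\ge1$ we have $\operatorname{VC}(\mathcal C_{n,L})=\Theta(L^2(n+L))$. If $L\to\infty$ and $2\le s=o(n+L)$, then*
$$\operatorname{VC}(\mathcal C_{n,L,s})=(1+o(1))\,(nL^2+L^3/3).$$
*In particular, this formula holds for the whole class $\mathcal C_{n,L}$ when $L\to\infty$ and $L=o(n)$.*

*Proof.* Only the lower bound for bounded $L$ is not immediate from Theorem 2. In that case, the programs $\operatorname{sign}(\pm t_1\pm\dots\pm t_n)$ shatter the $n$ standard basis vectors. ∎

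### 3.2 Estimating the VC Dimension from Above

**Lemma 4.** *Divide $k$ variables into at most $L$ blocks of sizes $k_i$. Let $H\ge1$ and $0\le h_i\le H$ be integers. Then $N$ polynomials, each of degree at most $2^{h_i}$ in block $i$ for every $i$, realize at most*
$$2^{\sum k_ih_i}\,\bigl(8eL(N/k+H)\bigr)^k$$
*sign vectors.*

*Proof.* Choose a witness for each sign vector, and rescale the variables so that all witnesses lie in $(-2,2)^k$. Replace each variable of block $i$ by $g^{\circ(H-h_i)}(z)$, using a new variable $z$ for each. Add the $kH$ polynomials $g^{\circ d}(z)$, $0\le d<H$. All total degrees are now at most $L2^H$.

By Lemma 2, each old sign vector extends to at least $2^{\sum k_i(H-h_i)}$ new ones. By Theorem 1, there are at most $(8eL2^H(N/k+H))^k$ new ones. Dividing gives the bound. ∎

*Proof of (3).* Fix a shattered set of $m$ points. Pad each program with dummy multiplications to have exactly $L$ instructions (2), and fix one of the at most $3^L$ sequences of operation types. Call multiplications and divisions *arithmetic*. The coefficients of instruction $i$ form a block of $k_i$ variables, where $k_i=2(n+i)$ if the instruction is arithmetic and $k_i=n+i$ otherwise. Put
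$$K=2L(n+L)\ge\sum_i k_i,\qquad R=\bigl(87L^2(1+m/K)\bigr)^K.$$

The *record at time $q$* lists, for each of the $m$ points, the outcomes of the signs among the first $q$ instructions. If a division by zero occurs, the list for that point stops there and notes its position. The record at time $L$ determines the labeling.

**Claim A.** *For $0\le p<q\le L$, a record at time $p$ has at most $2^{E}R$ extensions to time $q$, where*
$$E\le\Phi(q)+q^2+\min\{sq^2,\ (q-p)^3/3\}.$$

*Proof.* Let $S$ be the set of sign instructions in $(p,q]$ and let $\sigma=|S|$. Fix a point whose computation has not stopped at time $p$, and guess its outcomes on $S$.

We represent $(1,t,u_1,\dots,u_i)$ as $X_i/Q_i$, where $X_i$ is a vector of polynomials in the coefficients and $Q_i$ is its first entry. Start with $X_0=(1,t)$. Let $A_i,A_i'$ be the forms $a_i,a_i'$ applied to $X_{i-1}$. Define
$$X_i=\begin{cases}(Q_{i-1}X_{i-1},\ A_iA_i')&\text{for a multiplication},\\ (A_i'X_{i-1},\ Q_{i-1}A_i)&\text{for a division},\\ (X_{i-1},\ yQ_{i-1})&\text{for a sign with outcome }y.\end{cases}$$
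As long as the outcomes used are correct and no divisor vanishes, $Q_i\ne0$ and the representation is valid.

For $p<i\le q$, take as *test polynomial* $A_iQ_{i-1}$ at a sign and $A_i'$ at a division. Over all points and guesses there are at most $mL2^\sigma$ test polynomials. Their signs determine the extension of the record, one instruction at a time.

Coefficients of sign instructions never enter $X_i$. Thus the test polynomials involve only the blocks of $S$ and of the arithmetic instructions up to $q$. Let $k\le K$ be the total size of these blocks. The degree in a block of $S$ is at most $1$.

For an arithmetic instruction $i$, let $\mu_i$ count the arithmetic instructions in $(i,q]$. The degree of $X_i$ in block $i$ is at most $2$, and each later arithmetic instruction at most doubles it. So the test polynomials have degree at most $2^{\mu_i+2}$ in that block. Here $\mu_i+2\le L$, since instruction $L$ is a sign.

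Lemma 4 with $H=L$ bounds the number of extensions by
$$2^E\bigl(32eL^2(1+m/k)\bigr)^k\le2^ER,\qquad E=\sum_{i\le q\text{ arithmetic}}k_i\mu_i+\sigma k.$$
We used that $(1+m/k)^k$ increases with $k$.

Now expand $E$ as a sum over pairs of instructions. The diagonal terms of $\sigma k$ total at most $\sum_{i\le q}(n+i)$. A pair $i<l\le q$ contributes:

- at most $2(n+i)$ if $i$ is arithmetic;
- nothing if $i$ is a sign outside $S$;
- $2(n+l)$ if $i\in S$ and $l$ is arithmetic;
- $(n+i)+(n+l)\le2(n+l)$ if $i,l\in S$.

Since
$$\sum_{i\le q}2(n+i)(q-i)=\Phi(q)-nq-q/3,\tag{5}$$
we obtain
$$E\le\Phi(q)+q^2+\sum_{i\in S}(q-i)(q-i+1).$$
The last sum is at most $sq^2$. It is also at most $\sum_{0\le r<q-p}r(r+1)\le(q-p)^3/3$. This proves the claim.

Taking $(p,q)=(0,L)$ gives at most $2^{\Phi(L)+sL^2+L^2}R$ records. Alternatively, put $p=\lfloor2L/5\rfloor$ and apply the claim to $(0,p)$ and then to $(p,L)$, omitting the first stage if $p=0$. Since $(L-p)^3/3\le(3L/5)^3/3+L^2$, the exponents sum to at most
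$$\Phi(L)+\frac4{25}nL^2+\frac{2\cdot8+27}{125}\cdot\frac{L^3}3+3L^2\le1.35\,\Phi(L)+3L^2.$$

Hence $2^m\le3^LR^2\,2^{G+3L^2}$, where $G=\Phi(L)+\min\{sL^2,0.35\,\Phi(L)\}$. Put $x=m/K$. From $L\log3\le0.4K$, $3L^2\le1.5K$ and $2\log87<13$ we get
$$m\le G+K\bigl(15+4\log L+2\log(1+x)\bigr).\tag{6}$$
As $G\le LK$, this implies $x-2\log(1+x)\le L+15+4\log L$. The left side increases for $x\ge2$ and exceeds the right side at $x=32L-1$. Therefore
$$1+m/K<32L.\tag{7}$$
Substituting (7) in (6) gives (3). ∎

### 3.3 Estimating the VC Dimension from Below

We build programs from *cells*, each a chain of $b$ multiplications. An input point selects one cell. The cells before it compute an address, the selected cell returns the real number stored at that address, and the cells after it extract a bit of that number. We allow some cells to work in parallel, which will be needed in Section 4.

Fix integers $b\ge2$ and $w,\tau\ge0$. Arrange the cells in $b$ layers of $w$ cells each, followed by $\tau$ layers of one cell each. Put $N_0=bw$ and $N=N_0+\tau\ge1$, and number the cells $1,\dots,N$ layer by layer. Let $\nu_j$ be the number of cells in the layers before that of cell $j$, and let $j^*=\max\{j,N_0\}$.

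**Proposition 1.** *Division-free slp's with two signs, at most $Nb+O(N+b)$ non-scalar instructions and depth at most $\tau(b+2)+O(b^2+\log(Nb))$ shatter a subset of $\mathbb R^n$ of size*
$$M=2b^2\sum_{j=1}^N(n-1+b\nu_j)(N-j^*+1).\tag{8}$$

*Proof.* We define the points, then the program, and then evaluate the program at the points.

*The points.* Put $f(u)=u(u+4)$, so that $f(0)=0$ and $2+f(u)=g(u+2)$. For $1\le h\le N$ and $1\le i\le b$ define
$$\varphi_{(h-1)b+i}(z)=\begin{cases}f^{\circ i}(z^{2h+1})&\text{if }h\le N_0,\\ f^{\circ((h-N_0-1)b+i)}(z)&\text{if }h>N_0.\end{cases}$$
These polynomials vanish at $0$ and have distinct degrees. Choose $z_1,\dots,z_{Nb}$ so that all leading principal minors of $(\varphi_r(z_{r'}))$ are nonzero. This can be done successively: as a function of $z_r$, the $r$-th minor is a nontrivial linear combination of $\varphi_1,\dots,\varphi_r$.

The *addresses* of cell $j$ are the following pairs $(z,t')\in\mathbb R\times\mathbb R^{n-1}$:

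- the pairs $(z_r,0)$ with $r\le b\nu_j$;
- the pairs $(0,t')$ with $t'$ a standard basis vector.

As the address varies, the vectors
$$\psi_j(z,t')=(t',\varphi_1(z),\dots,\varphi_{b\nu_j}(z))$$
form a basis of $\mathbb R^{n-1+b\nu_j}$.

A *slot* consists of a cell $j$, one of its addresses $(z,t')$, and one of the $2b$ pairs
$$(\alpha,\beta)\in\{(\lambda,0),(0,\lambda):\lambda=1,\dots,b\}.$$
For each slot and all integers $j^*\le c\le N$ and $0\le c'<b$, choose a point $(t_1,t')$ with
$$\pi(t_1)=(j,z,\alpha,\beta,c,c').$$
Here $\pi$ is a single map given by Lemma 3 with $P=Nb+1$. The points are distinct, and there are $M$ of them.

*The program.* First compute $\pi(t_1)$ and the powers $z^{2h+1}$ for $h\le N_0$. Next compute the indicators $\delta_h,\gamma_h,\gamma_h'$ of $j=h$, $c=h$ and $c'=h$. On our points these are linear combinations of powers of $j,c,c'$, by Lagrange interpolation. All this takes $O(N+b)$ multiplications in depth $O(\log(Nb))$.

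Let $\varepsilon>0$. Let $A_{h,i},B_{h,i}$ be linear forms, to be chosen, in $t'=(t_2,\dots,t_n)$ and the results $u_{h',i'}$ with $h'\le\nu_h$ and $1\le i'\le b$. Cell $h$ computes
$$\alpha_h=4+\delta_h(\alpha-4),\qquad\beta_h=\delta_h\beta,\qquad u_{h,0}=\begin{cases}(1-\delta_h)z^{2h+1}&\text{if }h\le N_0,\\(1-\delta_h)y_{h-1}&\text{if }h>N_0,\end{cases}$$
and then, for $1\le i\le b$,
$$u_{h,i}=(u_{h,i-1}+\alpha_h+\varepsilon A_{h,i})(u_{h,i-1}+\beta_h+\varepsilon B_{h,i}).\tag{9}$$
The values passed on are
$$y_{N_0}=z+\sum_{h\le N_0}\delta_h(u_{h,b}/\varepsilon-z),\qquad y_h=(1-\delta_h+\delta_h/\varepsilon)\,u_{h,b}\quad(h>N_0).$$
Finally, compute
$$v_0=\sum_{h=N_0}^N\gamma_hy_h,\qquad v_i=f(v_{i-1})\quad(1\le i<b),\qquad Y=2+\sum_{i=0}^{b-1}\gamma_i'v_i,\tag{10}$$
and output $\operatorname{sign}(Y)$.

The numbers $\varepsilon$ and $1/\varepsilon$ are coefficients, so there is no division. Each cell costs at most $b+4$ multiplications, each layer adds at most $b+2$ to the depth, and (10) costs $O(N+b)$ multiplications in depth $O(b)$. Thus the size and depth are as stated.

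**Claim B.** *Prescribe a real number $W$ for each slot. The forms $A_{h,i},B_{h,i}$ can be chosen, independently of $\varepsilon$, so that $y_{j^*}\to W$ as $\varepsilon\to0$ at every point of every slot.*

*Proof.* Fix a point with selected cell $j$. For $h<j$ we have $\delta_h=0$, $\alpha_h=4$ and $\beta_h=0$. If $j>N_0$, we also have $y_{N_0}=z$. By induction, for $h<j$ the value $u_{h,i}$ is a polynomial in $\varepsilon$ with constant term $\varphi_{(h-1)b+i}(z)$, whatever the forms are. So the argument of $A_{j,i}$ and $B_{j,i}$ is $\psi+O(\varepsilon)$, where $\psi=\psi_j(z,t')$. In this proof, constants implied in $O(\varepsilon)$ and $O(\varepsilon^2)$ may depend on the point and the forms.

In cell $j$ we have $u_{j,0}=0$ and $\alpha_j\beta_j=\alpha\beta=0$. Hence (9) gives $u_{j,i}=\varepsilon\dot u_i+O(\varepsilon^2)$, where $\dot u_0=0$ and
$$\dot u_i=(\alpha+\beta)\dot u_{i-1}+\beta A_{j,i}(\psi)+\alpha B_{j,i}(\psi).$$
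Therefore $y_{j^*}=u_{j,b}/\varepsilon$ tends to
$$\sum_{i=1}^b\lambda^{b-i+1}B_{j,i}(\psi)\quad\text{if }(\alpha,\beta)=(\lambda,0),\qquad\sum_{i=1}^b\lambda^{b-i+1}A_{j,i}(\psi)\quad\text{if }(\alpha,\beta)=(0,\lambda).$$

The matrix $(\lambda^{b-i+1})_{1\le\lambda,i\le b}$ is invertible by the Vandermonde formula. At each address, the $2b$ prescribed numbers thus determine the required values $A_{j,i}(\psi)$ and $B_{j,i}(\psi)$. Since the vectors $\psi$ form a basis, linear forms with these values exist. The limits involve only the forms of cell $j$, so the choices for different cells are independent. This proves the claim.

For $h>j^*$ we again have $\delta_h=0$. All earlier cell values have finite limits, so in the limit (9) applies $f$. Hence $y_h\to f^{\circ(h-j^*)b}(W)$, and
$$Y\longrightarrow2+f^{\circ d}(W)=g^{\circ d}(W+2),\qquad d=(c-j^*)b+c'.$$

Different points of a slot have different values of $d$. Given any labeling, Lemma 2 therefore provides for each slot a number $W$ for which all these limits are nonzero and have the required signs. Choose the forms by Claim B. There are finitely many points, so one sufficiently small $\varepsilon$ realizes the labeling. Lemma 1 converts the program into an slp. ∎

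*Proof of (4).* For bounded $L$ the inequality is trivial if $C$ is large. Otherwise take $w=0$ and $\tau=b$, with $b$ as large as the budget $b^2+O(b)\le L$ permits. Then $b^2=L-O(\sqrt L)$, and (8) gives
$$M=(n-1)b^3(b+1)+\frac{b^6-b^4}3\ge\Phi(b^2)-\frac43b^4=\Phi(L)-O\bigl(L^{3/2}(n+L)\bigr).$$
This completes the proof of Theorem 2. ∎

### 3.4 Consequences for the Average Error

Let $h$ be the right side of (3), and draw $m>h$ independent examples. By Vapnik's inequality [15], with probability at least $1-\delta$ the classification error of every member of $\mathcal C_{n,L,s}$ exceeds its empirical error by at most
$$\sqrt{\frac{h(\ln(2m/h)+1)-\ln(\delta/4)}m}.$$
This is the estimate underlying the fitness function of [1]. By (4), no valid bound on the VC dimension can reduce $h$ by a factor greater than $1.35+o(1)$, or greater than $1+o(1)$ when $s=o(n+L)$.

## 4 Vapnik-Chervonenkis Dimension of slp's of Bounded Depth

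In Corollary 1 the leading term is the same with or without division. This changes under a depth limit. Let $\mathcal C^D_{n,L,s}$ be the subclass of $\mathcal C_{n,L,s}$ given by slp's of depth at most $D$, and let $\mathcal P^D_{n,L,s}$ be its division-free subclass.

**Theorem 3.** *Let $L\to\infty$, with $D\le L$, $D/\log L\to\infty$ and $2\le s=o(D)$. Then, uniformly in $n\ge1$,*
$$\operatorname{VC}(\mathcal P^D_{n,L,s})=(1+o(1))\bigl(\Phi(L)-\Phi(L-D)\bigr).\tag{11}$$
*If also $D=o(L)$, the right side of (11) is $(1+o(1))L(2n+L)D$, whereas*
$$\operatorname{VC}(\mathcal C^D_{n,L,s})=(1+o(1))\,L(2n+L)\,D\log(L/D).\tag{12}$$

*Proof.* We have $\Phi'(x)=x(2n+x)$, which gives the simplified form of (11). By convexity,
$$\Phi(L)-\Phi(L-D)\ge(D/L)\Phi(L)\ge DL(n+L)/3.$$
Hence errors of size $o(DK)$ are negligible, where $K=2L(n+L)$ as before.

*Upper bounds.* Fix the type and the depth of each non-scalar instruction. There are at most $(3L)^L$ choices. Each form in (2) then involves only results of smaller depth. A shattered set has size $m=O(LK)$ by (7). As in Claim A, guess the sign outcomes at each point, obtaining at most $mL2^s$ test polynomials.

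Without division, all $Q_i$ equal $1$. By induction, a result at depth $\lambda$ has total degree at most $2^{\lambda+1}-2$ in the coefficients. The test polynomials therefore have total degree at most $2^D$. Together with the degrees found in Claim A, this allows $h_i=\min\{D,L-i+2\}$ and $H=D$ in Lemma 4. Thus
$$m\le\sum_{i=1}^L2(n+i)\min\{D,L-i\}+O(K(s+\log L)).$$
By (5) with $q=L$ and $q=L-D$, the sum is at most $\Phi(L)-\Phi(L-D)$. This is the upper bound in (11).

With division, process the instructions in order of depth. Suppose that the results so far have a common denominator $Q$, and that $Q$ and all numerators have degree at most $d$. The forms at the next depth are $A/Q$ and $A'/Q$, with $\deg A,\deg A'\le d+1$. The test polynomials are again $AQ$ at signs and $A'$ at divisions.

If there are $r$ instructions at this depth, take $Q^2\prod A'$ as the new denominator, the product running over its divisions. The new denominator and numerators have degree at most $(r+2)(d+1)$. So $d+1$ grows by a factor of at most $r+3$. By the arithmetic-geometric mean inequality, all test polynomials have degree at most $2(L/D+3)^D$.

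Apply Theorem 1 with $k=2nL+L(L+1)$, adding dummy variables and polynomials if necessary. It gives
$$m\le k\bigl(D\log(L/D+3)+s+O(\log L)\bigr),$$
which is the upper bound in (12).

*Lower bound in (11).* Let $\eta=C'(D^{-1/3}+(\log L)/D)=o(1)$, where $C'$ is a large constant. Apply Proposition 1 with
$$b=\lfloor D^{1/3}\rfloor,\qquad\tau=\lfloor(1-\eta)D/b\rfloor,\qquad w=\lfloor(1-\eta)(L-D)/b^2\rfloor.$$
The number of non-scalar instructions is at most $(1-\eta)L+O(L/b+b)\le L$. The depth is at most $(1-\eta)D+O(D^{2/3}+\log L)\le D$.

Put $U=bN_0=L-D-o(L)$ and $V=b\tau=D-o(D)$. Since $\nu_j\ge j-w-1$ and $bw\le L/b$, we have, uniformly in $j$,
$$n-1+b\nu_j\ge n+bj-o(L).\tag{13}$$
For $b(j-1)\le x\le bj$ we also have
$$\min\{V,U+V-x\}\le b(N-j^*+1)\le V+b.$$
Consequently, (8) gives
$$M\ge\int_0^{U+V}2(n+x)\min\{V,U+V-x\}\,dx-o(L^2D)=\Phi(U+V)-\Phi(U)-o(L^2D).$$
Finally,
$$\Phi(U+V)-\Phi(U)=\int_0^V\Phi'(U+x)\,dx=\Phi(L)-\Phi(L-D)-o(DK).$$

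*Lower bound in (12).* Add $C'/\log(L/D)$ to $\eta$, which remains $o(1)$. Use the construction of Proposition 1 with the same $b$, with $\tau=0$ and with $w=\lfloor(1-\eta)L/b^2\rfloor$. Inequality (13) still holds, so the number of slots is
$$2b\sum_{j=1}^N(n-1+b\nu_j)\ge(1-o(1))L(2n+L).$$
By Claim B, $y_N$ tends to an arbitrarily prescribed number $W$ on each slot. We replace (10) by a faster way of reading $W$.

Let $r(v)=(v-1/v)/2$, so that $r(\cot\theta)=\cot2\theta$. Put
$$\rho=\lfloor\log(L/D)-\log\log(L/D)\rfloor,\qquad J=\lfloor(1-\eta)D\rfloor.$$
The rational function $r^{\circ\rho}$ has degree $2^\rho$. It has the $2^\rho$ distinct poles $\infty$ and $\cot(k\pi/2^\rho)$, $0<k<2^\rho$, so all its poles are simple. Its partial fraction expansion computes it with $2^\rho-1$ divisions in depth one.

Let the controls now range over $0\le c<J$ and $0\le c'<\rho$, applying Lemma 3 with $P=L+1$. Each slot has $J\rho$ points. Compute
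$$v_0=\sum_{h=0}^{J-1}\gamma_h\,r^{\circ\rho h}(y_N),\qquad v_i=r(v_{i-1})\quad(1\le i<\rho),\qquad Y=\sum_{i=0}^{\rho-1}\gamma_i'v_i.$$
The whole program has at most $(1-\eta)L+O(L/b+D2^\rho)$ non-scalar instructions and depth at most $J+O(b^2+\log L)$. For large $C'$ these are below $L$ and $D$, respectively.

Take $W=\cot\theta$ with $\theta/\pi\in(0,1)$ irrational. Then no divisor tends to zero, and $Y\to\cot(2^d\theta)\ne0$, where $d=\rho c+c'$. This limit is positive exactly when the $(d+1)$-st binary digit of $\theta/\pi$ is $0$. The first $J\rho$ digits can be prescribed independently in every slot. A small $\varepsilon$ and Lemma 1 therefore realize every labeling. Since $J\rho=(1-o(1))D\log(L/D)$, this proves (12). ∎

## 5 Conclusions and Future Research

We have determined the order of the VC dimension of the class studied in [1] for all $n$ and $L$. Its leading term is $nL^2+L^3/3$ whenever the number of sign tests is $o(n+L)$. For programs with few sign tests we have also obtained leading terms under a depth limit, where division increases the capacity.

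Two cases are not settled here. When $n=O(L)$ and a constant fraction of the instructions may be signs, we have located the leading constant only within a factor of $1.35$. For programs with division and depth a fixed fraction of $L$, we have not determined the leading constant. It would also be useful to test experimentally a fitness function that uses (11) or (12) to penalize length and depth together.
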